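# SHORT ACTION SEQUENCES DECIDE THE EXISTENCE OF ACTION-COORDINATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Action-coordinates are latent coordinates on which every action acts as a translation. For fully actuated systems, coordinates of full rank are known to exist exactly when the dynamics is reversible. We give a criterion for every rank and every degree of actuation. Consider a locally accessible system with $d$ independent actuators on a simply connected state space of dimension $m$. We prove that a matrix $B$ of full row rank is the gain of action-coordinates if and only if it agrees on the action sums of any two sequences that share start and end and have at most $2(m-d)+3$ steps in total. This length is optimal for all $m\ge d$. The criterion is stable under errors and extends to latents in arbitrary groups. For reachable analytic systems, local accessibility is automatic, and the Jacobian of one random rollout of $m+1$ steps determines all gains.

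## 1 INTRODUCTION

A latent space in which actions add up turns the search for a target into a linear problem. Schmähling et al. (2026) build a world model on such *action-coordinates* and show that they yield a step-optimal policy once the target is placed at their origin. Their Theorem 1 says when the coordinates exist: under full actuation, a system of full rank exists precisely if two consecutive actions have the effect of their sum. They point out that this leaves the general existence question open. Indeed, no driftless, reachable system with fewer actuators than state dimensions has that property (Corollary 1), although many such systems have action-coordinates.

The obstruction to action-coordinates is a pair of action sequences that join the same two states but move the latent by different amounts. Our question is how long the shortest such pair can be. We show that the answer depends only on the number of unactuated directions: it is three steps under full actuation, and each missing actuator adds exactly two. The size of the state space does not enter, and neither does the depth of the Lie brackets needed to move in every direction.

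Section 2 states this criterion, shows that its length is optimal, and recovers the reversibility theorem without its actuation hypothesis. Section 3 extends the criterion to approximate coordinates and to arbitrary groups. Section 4 reduces it, for analytic systems, to a test at one state and to the kernel of one matrix.

### 1.1 Problem formulation

We use the setting of Schmähling et al. (2026) with a fixed context. The state space $\mathcal P\subseteq\mathbb R^m$ is open, connected and simply connected. The action set $\mathcal A\subset\mathbb R^d$ is compact, convex and symmetric, and its interior $\mathcal A^\circ$ contains $0$. A *dynamics* is a map $f\colon\mathcal P\times\mathcal A\to\mathcal P$ with $f(s,0)=s$ that extends smoothly to a neighbourhood of its domain. It is *analytic* if the extension can be chosen real-analytic. Its *actuation Jacobian* is $J(s):=D_af(s,0)$.

A *chain* is a sequence $u\in\mathcal A^k$ with $k\ge0$. We write $|u|:=k$ and $\Sigma u:=u_1+\dots+u_k$. Applied at $s$, the chain visits $k+1$ states, which form its *trajectory*, and the last of them is $f(s,u)$. The following properties are assumed only where stated. The dynamics is

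- *driftless* if $f(s,a)\ne s$ whenever $a\neq0$;
- *reachable* if any state can be steered to any other by a chain;
- *fully actuated* if $m=d$ and $J$ is invertible everywhere;
- *reversible* if $f(s,(a,a'))=f(s,a+a')$ whenever $a,a',a+a'\in\mathcal A$.

An *action-coordinate system* of rank $\ell\ge1$ consists of a *gain* $B\in\mathbb R^{\ell\times d}$ of rank $\ell$ and a *chart* $g\colon\mathcal P\to\mathbb R^\ell$ such that

$$g(f(s,a))=g(s)+Ba\qquad\text{for all }(s,a)\in\mathcal P\times\mathcal A.\tag{1}$$

It is *full* if $\ell=d$. No regularity of $g$ is required. Equation 1 makes $f(s,\cdot)$ injective on the actions in a complement of $\ker B$, so $\ell\le m$ is necessary. The problem is to determine which matrices are gains.

### 1.2 Related work

The closest result is Theorem 1 of Schmähling et al. (2026), together with their Proposition 8, a commutation condition for flow-generated dynamics. Both concern $\ell=d=m$. Other world models learn group representations of the actions (Quessard et al., 2020; Keurti et al., 2023) or penalize violations of identity, inverse and composition laws (Wang et al., 2026). Reversibility and the composition penalty ask equal action sums to produce equal states. Our criterion uses the opposite implication, which remains meaningful under underactuation.

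Linearization by a change of state coordinates goes back to Krener (1973), and Sussmann (1974) gives a global equivalence theorem for analytic systems. Recent criteria cover discrete time (Mullari & Kotta, 2021) and Koopman embeddings (Deka, 2026). These are differential conditions for an injective linearizing map, whereas a chart of rank $\ell<m$ is a quotient of the state.

Equation 1 is a cohomological equation. Solving such an equation by checking *all* closed paths of an accessible system is standard, see Katok & Kononenko (1996) and Wilkinson (2013). Simple connectivity is known to reduce all relations to those of length three when the generators are sufficiently rich, as in Macbeath (1964), and our gluing step is this classical monodromy argument. Under underactuation, one step reaches a set with empty interior and length three no longer suffices. We are not aware of an earlier sharp bound in this case.

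Our rank-growth argument is that of Krener (1974). Discrete-time accessibility theory is developed by Jakubczyk & Sontag (1990) and Albertini & Sontag (1993). Our lower bound uses Newton's identities in a way familiar from the Prouhet–Tarry–Escott problem (Borwein & Ingalls, 1994). The additional ingredient that gives the exact length is a lemma on merging nearby states (Lemma 3).

## 2 EXISTENCE OF ACTION-COORDINATES

This section characterizes the gains of a dynamics. The proofs for this section and the next are in Section A.

### 2.1 Relations and local accessibility

**Definition 1** (Relations)**.** A *relation at* $s$ is a pair $(u,v)$ of chains with $f(s,u)=f(s,v)$. Its *length* is $|u|+|v|$ and its *defect* is $\Sigma u-\Sigma v$. It is *$n$-short* if $|u|\le n+1$ and $|v|\le n$.

Summing equation 1 along both chains shows that a gain annihilates every defect. Conversely, if $f$ is reachable and $B$ annihilates all defects, then $g(f(s_0,u)):=B\Sigma u$ solves equation 1 for any fixed $s_0$. This elementary criterion involves relations of unbounded length. To bound the length, we exclude places where small actions are confined to a submanifold.

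**Definition 2** (Local accessibility)**.** An embedded submanifold $N\subseteq\mathcal P$ is *invariant at* $y\in N$ if $f(s,a)\in N$ for all $(s,a)\in N\times\mathcal A$ sufficiently close to $(y,0)$. The dynamics is *locally accessible* if no submanifold of dimension less than $m$ is invariant at any of its points.

**Proposition 1** (Locally accessible dynamics)**.** *A dynamics is locally accessible in each of the following cases:*

1. *The columns of $J$ and their iterated Lie brackets span $\mathbb R^m$ at every state. This includes full actuation.*
2. *It is analytic and reachable.*

### 2.2 The criterion and its sharpness

**Theorem 1** (Short relations)**.** *Let $f$ be locally accessible and let $B\in\mathbb R^{\ell\times d}$ have rank $\ell$, where $1\le\ell\le m$. Put*

$$q:=\max\Big\{\ell,\ \min_{s\in\mathcal P}\operatorname{rank}J(s)\Big\},\qquad n:=m-q+1.$$

*The following are equivalent:*

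1. *$B$ is the gain of an action-coordinate system.*
2. *$B$ annihilates the defect of every relation of length at most $2(m-q)+3$.*
3. *$B$ annihilates the defect of every $n$-short relation.*

*In this case the chart is smooth and unique up to an additive constant.*

The maps $f(\cdot,a)$ need not be invertible, and $-a$ need not undo $a$. If the actuators are independent, meaning $\operatorname{rank}J\equiv d$, the length is $2(m-d)+3$ for every rank. Writing $H$ for the span of the defects up to that length, the ranks that occur are then exactly $1\le\ell\le d-\dim H$.

A test that is one step shorter can accept every matrix even though none is a gain.

**Theorem 2** (Sharpness)**.** *For all $1\le d\le m$ and every action set $\mathcal A\subset\mathbb R^d$, there is an analytic, driftless, reachable dynamics on $\mathbb R^m$ with $\operatorname{rank}J\equiv d$ such that*

1. *every relation of length at most $2(m-d)+2$ has defect zero, and*
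2. *no action-coordinate system of any rank exists.*

For $m=2$ and $d=1$, the dynamics is $f(s,a)=s+(b,b^3)$, where $b$ solves $b+b^5=a$. Relations of length at most four consist of cancelling steps. For small $t\ne0$, the five steps $b_j=t\cos(2\pi j/5)$ return to the start and have action sum $5t^5/16$.

Without local accessibility or without simple connectivity, no bound in terms of the dimensions holds (Examples 1 and 2). The case $\ell=d=m$ of Theorem 1 has length three. It yields Theorem 1 of Schmähling et al. (2026) in a form where full actuation is no longer assumed.

**Corollary 1** (Reversibility)**.** *A driftless, reachable dynamics is reversible if and only if $m=d$ and it has a full action-coordinate system.*

## 3 APPROXIMATE AND GROUP-VALUED COORDINATES

We derive Theorem 1 from a statement that tolerates errors and does not use the form of the increment $Ba$. It needs a measure of actuation that covers both terms in the definition of $q$.

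**Definition 3** (Degree of actuation)**.** Let $0\le q\le m$. The dynamics is *$q$-actuated at* $x$ if there are a $q$-dimensional subspace $E\subseteq\mathbb R^d$ and an $\eta\in(0,1]$ such that $f(s,\cdot)$ is injective on $E\cap\eta\mathcal A$ for all $s$ near $x$. It is *$q$-actuated* if this holds at every state.

Every dynamics is $0$-actuated. If $J(x)$ is injective on $E$, then $(s,a)\mapsto(s,f(s,a))$, with $a\in E$, is an immersion at $(x,0)$ and hence locally injective. Thus $\operatorname{rank}J(x)\ge q$ makes $f$ $q$-actuated at $x$.

Let $G$ be a group with a metric that is invariant under left and right multiplication, and let $c\colon\mathcal P\times\mathcal A\to G$ be any map. For a chain $u$ with trajectory $s=s_0,\dots,s_k$, put $c(s,u):=c(s_{k-1},u_k)\cdots c(s_0,u_1)$. Define

$$\delta_n(c):=\sup\big\{\operatorname{dist}(c(s,u),c(s,v)) : s\in\mathcal P,\ (u,v)\text{ is an $n$-short relation at }s\big\}.$$

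**Theorem 3** (Stability)**.** *Let $f$ be locally accessible and $q$-actuated, and put $n:=m-q+1$. There are finite constants $C_K$, one for each compact $K\subset\mathcal P$, with the following property. For every $G$ and every $c$ with $\delta_n(c)<\infty$, there is a map $g\colon\mathcal P\to G$ such that*

$$\operatorname{dist}\big(g(f(s,a)),\,c(s,a)\,g(s)\big)\le C_K\,\delta_n(c)\qquad\text{for all $K$ and all }(s,a)\in K\times\mathcal A.$$

The constants depend on neither $G$ nor $c$, and $c$ need not be measurable. The dependence on $K$ cannot be removed (Example 3). In the other direction, a map $g$ with error at most $\varepsilon$ everywhere forces $\delta_n(c)\le(2n+1)\varepsilon$.

Every group carries the discrete metric. Hence, for any group, the exact equation $g(f(s,a))=c(s,a)g(s)$ is solvable if and only if $c$ respects the $n$-short relations. This covers latents that are moved by rotations or by nonlinear features of the action.

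## 4 ANALYTIC DYNAMICS

For analytic dynamics, the test can be carried out at a single state. For a chain $u\in\mathcal A^k$, define

$$H(s,u):=\big\{\Sigma\dot u:\ \dot u\in(\mathbb R^d)^k,\ D_uf(s,u)\,\dot u=0\big\}\subseteq\mathbb R^d.$$

These are the first-order changes of the action sum that leave the endpoint fixed.

**Theorem 4** (One state, one rollout)**.** *Let $f$ be analytic and reachable, and fix any $s_0\in\mathcal P$.*

1. *For Lebesgue-almost every $u\in\mathcal A^{m+1}$, the gains are exactly the matrices $B$ of full row rank with $B\,H(s_0,u)=0$.*
2. *Let $B\in\mathbb R^{\ell\times d}$ have rank $\ell$ with $1\le\ell\le m$, let $q:=\max\{\ell,\operatorname{rank}J(s_0)\}$, and let $\varepsilon\in(0,1]$. Then $B$ is a gain if and only if it annihilates the defects of the $(m-q+1)$-short relations at $s_0$ whose actions lie in $\varepsilon\mathcal A$.*

The proof is in Section B. Given a differentiable simulator, the first part finds all gains by one kernel computation. Its horizon $m+1$ cannot be replaced by $m$ (Remark 2).

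## 5 CONCLUSION AND LIMITATIONS

For locally accessible dynamics with independent actuators, relations of length $2(m-d)+3$ decide the existence of action-coordinates of every rank, and no smaller length does. The results concern exact states and exact derivatives. They give no sample complexity for detecting relations from noisy images, and the constants of Theorem 3 come from compactness and are not explicit. We use $f(s,0)=s$ throughout, so systems with drift are not covered. Our extremal examples are nonlinear in the action, and we leave open whether sampled control-affine systems allow a shorter test.

## A MATHEMATICAL DETAILS FOR SECTIONS 2 AND 3

### A.1 Rank growth and merging

We first show that each step adds a direction of motion until all directions are available. Invariance under a map $\varphi$ other than $f$ is defined as in Definition 2.

**Lemma 1** (Stalling ranks)**.** *Let $\varphi$ be a smooth $\mathbb R^p$-valued map near $(y,0)\in\mathbb R^p\times\mathbb R^d$ with $\varphi(z,0)=z$. Let $F$ be smooth near $u^0$, with $F(u^0)=y$ and rank $r$ at $u^0$. Suppose that $F^+(u,a):=\varphi(F(u),a)$ has rank at most $r$ near $(u^0,0)$. Then some $r$-dimensional embedded submanifold $N$ contains $F(u)$ for all $u$ near $u^0$ and is invariant under $\varphi$ at $y$.*

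*Proof.* Since $F^+(u,0)=F(u)$, the map $F^+$ has constant rank $r$ near $(u^0,0)$. By the constant rank theorem, it maps a neighbourhood $\Omega\times\eta\mathcal A$ of that point into an $r$-dimensional embedded submanifold $N$. The map $F\colon\Omega\to N$ is a submersion at $u^0$, so $F(\Omega)$ is a neighbourhood of $y$ in $N$. Finally, $\varphi(F(\Omega)\times\eta\mathcal A)\subseteq N$. □

**Lemma 2** (Rank growth)**.** *Let $f$ be locally accessible and let $x\in\mathcal P$.*

*(a) Suppose that $f(x,\cdot)$ is injective near $0$ on a subspace of dimension $q$. For all $k\ge1$ and $\varepsilon\in(0,1]$, some $u\in(\varepsilon\mathcal A^\circ)^k$ satisfies $\operatorname{rank}D_uf(x,u)\ge\min\{m,q+k-1\}$.*

*(b) Suppose that $f$ is $q$-actuated at $x$, and put $n:=m-q+1$. There are $s\in\mathcal P$ and $u\in(\mathcal A^\circ)^n$ with $f(s,u)=x$ and $\operatorname{rank}D_uf(s,u)=m$.*

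*Proof.* (a) Let $r_k$ be the maximal rank of $f(x,\cdot)$ on $(\varepsilon\mathcal A^\circ)^k$. By the constant rank theorem, a smooth injective map is an immersion wherever its rank is maximal, so $r_1\ge q$. Appending the zero action gives $r_{k+1}\ge r_k$. If $r_{k+1}=r_k<m$, Lemma 1 produces an invariant submanifold of dimension $r_k$, which is excluded. Hence $r_k$ increases strictly until it reaches $m$.

(b) We run the same argument backwards in time. Since $D_sf(x,0)=I$, the map $\Phi(s,a):=(f(s,a),a)$ is a diffeomorphism near $(x,0)$. Its local inverse has the form $(y,a)\mapsto(f^-(y,a),a)$ with $f^-(y,0)=y$. For small $\varepsilon$, the iterates $f^-(x,v)$ are defined for all $v\in(\varepsilon\mathcal A^\circ)^k$ with $k\le n$, and they stay as close to $x$ as we wish.

Let $E$ be as in Definition 3. For small $a,a'\in E$, the equality $f^-(x,a)=f^-(x,a')=s$ gives $f(s,a)=x=f(s,a')$ and hence $a=a'$. So $f^-(x,\cdot)$ is injective near $0$ on $E$.

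Next, let $N$ be invariant under $f^-$ at a point $y$ near $x$. Then $\Phi^{-1}$ maps a neighbourhood of $(y,0)$ in $N\times\mathbb R^d$ into $N\times\mathbb R^d$ and fixes $(y,0)$. It is an immersion between manifolds of equal dimension, so its image is again such a neighbourhood. As $\Phi$ maps this image back into $N\times\mathbb R^d$, the manifold $N$ is invariant under $f$ at $y$. Therefore $\dim N=m$.

The argument for (a) now gives a chain $v$ of length $n$ at which $f^-(x,\cdot)$ has rank $m$. For chains $u$ near the reversal of $v$, put $s(u):=f^-(x,(u_n,\dots,u_1))$. Differentiating $f(s(u),u)=x$ gives $D_uf=-D_sf\cdot Ds$. Here $D_sf$ is a product of invertible matrices, and $Ds$ has rank $m$. □

The next lemma steers two nearby states to a common one in $2n-1$ steps. In $n-1$ steps each state sweeps out a hypersurface, and one further step crosses from one hypersurface to the other.

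**Lemma 3** (Merging)**.** *Let $f$ be locally accessible and $q$-actuated, and put $n:=m-q+1$. Every open neighbourhood $U$ of a state $x$ contains an open neighbourhood $V$ of $x$ with the following property. For all $y,y'\in V$, after exchanging them if necessary, there are $u\in\mathcal A^n$ and $v\in\mathcal A^{n-1}$ such that $f(y,u)=f(y',v)$ and both trajectories lie in $U$.*

*Proof.* Let $n=1$, so that $q=m$. The map $(y,a)\mapsto(y,f(y,a))$ is continuous and injective near $(x,0)$ on the $2m$-dimensional space $\mathcal P\times E$. By invariance of domain, its image contains $V\times V$ for an open neighbourhood $V\subseteq U$ of $x$. The claim follows with $v$ empty.

Let $n\ge2$. By Lemma 2(a), there is a $v^0\in(\mathcal A^\circ)^{n-1}$ whose trajectory from $x$ lies in $U$ and for which $D_vf(x,v^0)$ has rank at least $m-1$. After permuting coordinates, its first $m-1$ rows are independent. Let $\pi$ be the projection to these coordinates, and put $z^0:=f(x,v^0)$.

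Apply the implicit function theorem to $\pi f(y,v)=\xi$. It gives open neighbourhoods $V_0\subseteq U$ of $x$ and $\Xi$ of $\pi z^0$, and smooth maps $v\colon V_0\times\Xi\to\mathcal A^{n-1}$ and $h\colon V_0\times\Xi\to\mathbb R$, such that

$$f\big(y,v(y,\xi)\big)=\big(\xi,h(y,\xi)\big)$$

and all these trajectories lie in $U$. Let $N_y$ be the graph of $h(y,\cdot)$. On $Z:=U\cap\pi^{-1}(\Xi)$, the height above $N_y$ is

$$\sigma_y(z):=z_m-h(y,\pi z).$$

The hypersurface $N_x$ is not invariant at $z^0$. So there are pairs $(p,a)\in N_x\times\mathcal A$ arbitrarily close to $(z^0,0)$ with $f(p,a)\notin N_x$. Choose one with $f(p,ta)\in Z$ for all $t\in[0,1]$. After reflecting the last coordinate if necessary, $\sigma_x(f(p,a))>0$.

Put $\xi_0:=\pi p$ and $p_y:=(\xi_0,h(y,\xi_0))\in N_y$, so that $p_x=p$. By continuity, there is an open neighbourhood $V\subseteq V_0$ of $x$ such that

$$f(p_y,ta)\in Z\quad\text{and}\quad\sigma_{y'}(f(p_y,a))>0\qquad\text{for all }y,y'\in V,\ t\in[0,1].$$

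Given $y,y'\in V$, order them so that $h(y,\xi_0)\le h(y',\xi_0)$. The continuous function $t\mapsto\sigma_{y'}(f(p_y,ta))$ is then nonpositive at $0$ and positive at $1$. At a zero $t$, the state $z:=f(p_y,ta)$ lies on $N_{y'}$. The chain $(v(y,\xi_0),ta)$ from $y$ and the chain $v(y',\pi z)$ from $y'$ both end at $z$. □

### A.2 Proofs

**Proofs of the existence statements**

*Proof of Proposition 1.* Suppose that $N$ is invariant at $y$ and $\dim N<m$. Near $y$, the columns of $J$ are tangent to $N$, and so are their iterated brackets. This contradicts the first hypothesis.

Under the second hypothesis, fix $k\geq1$. All sufficiently small $u\in\mathcal A^k$ satisfy $f(y,u)\in N$, so $D_uf(y,u)$ has rank less than $m$ near $u=0$. Its minors are analytic, so the rank is less than $m$ on all of $\mathcal A^k$. By Sard's theorem, $f(y,\mathcal A^k)$ is a null set. The union over $k$ is then a null set as well, contradicting reachability. □

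*Proof of Theorem 3.* Put $\delta:=\delta_n(c)$. We write $\alpha\approx\beta$ if $\operatorname{dist}(\alpha,\beta)\le C\delta$ for a constant $C$ independent of $G$ and $c$, and we say in each step what $C$ depends on. Invariance of the metric implies that inversion is an isometry and that errors at most add under multiplication.

*Step 1: local solutions.* By Lemma 2(b), every state lies in the interior of a set $f(s,\mathcal A^n)$. Choose a locally finite cover $(O_i)$ of $\mathcal P$ by open balls such that each closed ball $\overline{O_i}$ lies in an open set $O_i'\subseteq f(s_i,\mathcal A^n)$. For $y\in O_i'$, fix a chain $w_i(y)\in\mathcal A^n$ from $s_i$ to $y$, and put

$$g_i(y):=c(s_i,w_i(y)).$$

If $y$ and $f(y,a)$ lie in $O_i'$, the chains $(w_i(y),a)$ and $w_i(f(y,a))$ form an $n$-short relation at $s_i$. Hence $g_i(f(y,a))$ is within $\delta$ of $c(y,a)g_i(y)$. Consequently, whenever $f(y,u)=f(y',v)$ with $|u|=n$, $|v|=n-1$ and both trajectories in $O_i'$,

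$$\operatorname{dist}\big(c(y,u)g_i(y),\ c(y',v)g_i(y')\big)\le(2n-1)\delta.\tag{2}$$

*Step 2: overlaps.* Let $O_i\cap O_j\ne\emptyset$. Apply Lemma 3 with $U=O_i'\cap O_j'$ at each point of the compact convex set $\overline{O_i}\cap\overline{O_j}$. Let $y,y'$ lie in one of the resulting sets $V$, with merging chains $u,v$. We have

$$g_i(y)^{-1}g_j(y)=\big(c(y,u)g_i(y)\big)^{-1}\big(c(y,u)g_j(y)\big),$$

and the same identity holds for $y'$ and $v$. By equation 2 for $i$ and $j$, the map $g_i^{-1}g_j$ varies by at most $(4n-2)\delta$ on $V$. By the Lebesgue number lemma, every segment in $\overline{O_i}\cap\overline{O_j}$ splits into a bounded number of pieces, each inside one such $V$.

Fix points $z_{ij}=z_{ji}\in O_i\cap O_j$ and put $\tau_{ij}:=g_i(z_{ij})^{-1}g_j(z_{ij})$. We have shown that $g_j\approx g_i\tau_{ij}$ on $O_i\cap O_j$, with a constant depending on $i,j$. Moreover $\tau_{ii}=1_G$ and $\tau_{ji}=\tau_{ij}^{-1}$. Evaluating at a common point gives

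$$\tau_{ij}\tau_{jk}\approx\tau_{ik}\qquad\text{whenever }O_i\cap O_j\cap O_k\ne\emptyset,\tag{3}$$

with a constant depending on $i,j,k$.

*Step 3: gluing.* The nerve theorem states that a paracompact space is homotopy equivalent to the nerve of any open cover whose nonempty finite intersections are contractible (Hatcher, 2002, Corollary 4G.3). Our intersections are convex, so the nerve of $(O_i)$ is connected and simply connected.

For every $i$, fix an edge path $i=i_0,\dots,i_p$ to a base vertex, and put $\tau_i:=\tau_{i_0i_1}\cdots\tau_{i_{p-1}i_p}$. For an edge $ij$, the element $\tau_i^{-1}\tau_{ij}\tau_j$ is the product along a closed edge path. This path is contracted by finitely many moves, each of which inserts or deletes a backtrack or passes across a triangle. The moves depend only on the cover. Backtracks leave the product unchanged, and triangles are controlled by equation 3. Therefore $\tau_{ij}\tau_j\approx\tau_i$, and

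$$g_j\tau_j\approx g_i\tau_i\quad\text{on }O_i\cap O_j,$$

with constants depending on $i,j$.

For each state $y$, fix an index $i(y)$ with $y\in O_{i(y)}$, and define $g(y):=g_{i(y)}(y)\,\tau_{i(y)}$. Each ball has compact closure in $\mathcal P$ and so meets only finitely many others. Hence

$$g\approx g_i\tau_i\quad\text{on }O_i,\tag{4}$$

with a constant depending on $i$.

*Step 4: arbitrary actions.* Let $K$ be compact. From now on, constants may depend on $K$. We must bound the distance from $1_G$ of

$$\Delta(s,a):=g(f(s,a))^{-1}c(s,a)\,g(s).$$

Cover the compact set $f(K\times\mathcal A)$ by finitely many sets $V$ from Lemma 3, each obtained with $U$ equal to some $O_i$. Suppose that $y=f(s,a)$ and $y'=f(s,a')$ lie in the same $V$. After exchanging them if necessary, let $u,v$ be their merging chains. Then $(a,u)$ and $(a',v)$ form an $n$-short relation at $s$. Together with equations 2 and 4, this gives

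$$\begin{aligned}\Delta(s,a)&=\big(c(y,u)g(y)\big)^{-1}\,c\big(s,(a,u)\big)\,g(s)\\&\approx\big(c(y',v)g(y')\big)^{-1}\,c\big(s,(a',v)\big)\,g(s)=\Delta(s,a').\end{aligned}$$

By uniform continuity and the Lebesgue number lemma, there is an $M$ such that $f(s,ja/M)$ and $f(s,(j+1)a/M)$ lie in a common $V$ for all $(s,a)\in K\times\mathcal A$ and $0\le j<M$. Thus $\Delta(s,a)\approx\Delta(s,0)$, uniformly on $K\times\mathcal A$. Finally, the zero action and the empty chain form an $n$-short relation, so $\Delta(s,0)=g(s)^{-1}c(s,0)g(s)$ is within $\delta$ of $1_G$. □

*Proof of Theorem 1.* The first condition implies the second by summing equation 1 along chains. The second implies the third because $2n+1=2(m-q)+3$.

Assume the third condition. We claim that $f$ is $q$-actuated. If $q=\min_s\operatorname{rank}J(s)$, this was noted after Definition 3. If $q=\ell$, let $E$ be a complement of $\ker B$. An equality $f(s,a)=f(s,a')$ is an $n$-short relation, as $n\ge1$. For $a,a'\in E$ it gives $B(a-a')=0$ and hence $a=a'$, which proves the claim. Now apply Theorem 3 to $G=\mathbb R^\ell$ and $c(s,a)=Ba$. Since $\delta_n(c)=0$, the resulting $g$ is a chart.

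Let $g$ be any chart with gain $B$, and let $x\in\mathcal P$. By Lemma 2(b), there are a state $s$ and a smooth map $y\mapsto u(y)$ near $x$ with $f(s,u(y))=y$. Then $g(y)=g(s)+B\Sigma u(y)$ is smooth near $x$. The difference of two charts with gain $B$ is unchanged by every step. By Lemma 3 it is locally constant, and hence constant. □

*Proof of Corollary 1.* Let $f$ be reversible and write $\phi_a:=f(\cdot,a)$. As in Schmähling et al. (2026, Proposition 7), differentiating $\phi_{(t+t')a}=\phi_{t'a}\circ\phi_{ta}$ at $t'=0$ shows that $t\mapsto f(s,ta)$ is an integral curve of $J(\cdot)a$. If $J(s)a=0$, this curve is constant, and driftlessness gives $a=0$. So $\operatorname{rank}J\equiv d\le m$.

For a chain $u$ of length $k\ge2$, reversibility and convexity of $\mathcal A$ show that the maps $\phi_{u_i/k}$ commute, that $\phi_{u_i}=\phi_{u_i/k}^k$, and that $\phi_{u_1/k}\circ\dots\circ\phi_{u_k/k}=\phi_{\Sigma u/k}$. Hence $f(s,u)=\phi_{\Sigma u/k}^k(s)$. By reachability, $\mathcal P$ is a countable union of smooth images of $\mathcal A$, which forces $m\le d$. Thus $f$ is fully actuated.

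Restrict the actions to $\frac13\mathcal A$. After padding with zero actions, a $1$-short relation reads $f(s,(a,a'))=f(s,b)$. Applying $-b$ gives $f(s,a+a'-b)=s$, so its defect vanishes. Theorem 1 provides a chart with gain $I$ for the restricted dynamics. Since $\phi_a=\phi_{a/3}^3$, it is a chart for $f$.

Conversely, let $m=d$ and let $(g,B)$ be full. Each $f(s,\cdot)$ is injective, so it has rank $m$ at arbitrarily small actions, and $f$ is locally accessible. By Theorem 1, $g$ is smooth. Differentiating equation 1 gives $Dg\cdot J=B$, so $g$ is a local diffeomorphism. For $a,a',a+a'\in\mathcal A$, the curves $t\mapsto f(s,(ta,ta'))$ and $t\mapsto f(s,t(a+a'))$ start at $s$ and have the same composition with $g$. The set of $t\in[0,1]$ where they agree is therefore nonempty, open and closed. Agreement at $t=1$ is reversibility. □

**Proof of the sharpness statement**

*Proof of Theorem 2.* Put $n:=m-d+1$. For $b\in\mathbb R^d$, define

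$$\gamma(b):=\big(b_1,b_1^3,\dots,b_1^{2n-1},\,b_2,\dots,b_d\big)\in\mathbb R^m,\qquad\psi(b)_i:=b_i+b_1^{2(n+i)-1}\quad(1\le i\le d).$$

The first component of $\psi$ is an analytic diffeomorphism of $\mathbb R$ in the variable $b_1$, and the other components are shears. So $\psi$ is an odd analytic diffeomorphism of $\mathbb R^d$ with $D\psi(0)=I$. Let

$$f(s,a):=s+\gamma\big(\psi^{-1}(a)\big).$$

This dynamics is analytic. It is driftless because $\gamma$ vanishes only at $0$, and $J=D\gamma(0)$ has rank $d$. The set $\mathcal B:=\psi^{-1}(\mathcal A)$ is a symmetric neighbourhood of $0$.

*Short relations have defect zero.* Consider a relation of length at most $2n$. Apply $\psi^{-1}$ to its actions, negate those of the second chain, and pad with zeros. Since $\gamma$ and $\psi$ are odd, this yields $b^{(1)},\dots,b^{(2n)}\in\mathcal B$ with $\sum_j\gamma(b^{(j)})=0$, and the defect is $\sum_j\psi(b^{(j)})$.

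Let $p_k$ and $e_k$ be the power sums and the elementary symmetric polynomials of the numbers $t_j:=b_1^{(j)}$. We know that $p_1=p_3=\dots=p_{2n-1}=0$. Newton's identities read

$$k\,e_k=\sum_{i=1}^k(-1)^{i-1}e_{k-i}\,p_i.$$

For odd $k$, one of $i$ and $k-i$ is odd in every term, so induction gives $e_1=e_3=\dots=e_{2n-1}=0$. The polynomial $\prod_j(X-t_j)$ is therefore even. Its multiset of roots is symmetric about $0$, so $p_k=0$ for *every* odd $k$. We also know that $\sum_jb^{(j)}=0$. Hence the $i$-th component of the defect is $\sum_jb^{(j)}_i+p_{2(n+i)-1}=0$.

*The dynamics is reachable and has no chart.* Since $2(n+d)-1=2m+1$, an invertible linear map of $\mathbb R^{m+d}$ takes $(\gamma(b),\psi(b))$ to

$$\big(b_1,b_1^3,\dots,b_1^{2m+1},\,b_2,\dots,b_d\big).\tag{5}$$

Consider the sum of $m+1$ such vectors at parameters in the interior of $\mathcal B$ whose first coordinates $t_j$ are positive and distinct. Its Jacobian has rank $m+d$, because $(t_j^{2i})_{0\le i\le m,\,1\le j\le m+1}$ is an invertible Vandermonde matrix. The finite sums of vectors $(\gamma(b),\psi(b))$ with $b\in\mathcal B$ thus contain an open set. By oddness they form a subgroup, so they fill $\mathbb R^{m+d}$.

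Every displacement can therefore be achieved with every action sum. In particular, $f$ is reachable and every vector of $\mathbb R^d$ is the defect of a relation. Only the zero matrix annihilates all defects, so there is no gain. □

### A.3 Remarks

*Remark 1* (Sharpness for dependent actuators). Let $1\le\ell\le q\le\min\{m,d\}$. Take the dynamics of Theorem 2 with $q$ actuators, and add $d-q$ actuators that have no effect. Then $\operatorname{rank}J\equiv q$. The projection to the first $\ell$ action coordinates annihilates all defects up to length $2(m-q)+2$, but it is not a gain. The length in Theorem 1 is thus optimal for every admissible $(m,d,\ell,q)$.

*Remark 2* (Sharpness of the rollout length). For the dynamics of Theorem 2, equation 5 shows that $u\mapsto(f(s_0,u),\Sigma u)$ has rank at most $m+d-1$ on $\mathcal A^m$. Since $m\ge n$, the Vandermonde argument gives $\operatorname{rank}D_uf(s_0,u)=m$ almost everywhere. So $\dim H(s_0,u)\le d-1$ for almost every $u\in\mathcal A^m$. A random rollout of $m$ steps therefore accepts a nonzero row vector, although no gain exists.

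### A.4 Examples

**Example 1** (Reachability alone gives no bound)**.** Fix $L\ge2$, and let $\mathcal P=\mathbb R^2$ and $\mathcal A=[-1,1]$. We construct a smooth, driftless, reachable dynamics without a chart whose relations of length at most $L$ have defect zero.

Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Let $\beta$ be smooth, with $\beta(x)=0$ for $|x|\le L$ and $\beta(x)=1$ for $|x|\ge L+1$. Put $\theta(x,y):=x+\chi(x)e^y$, and let $\phi_a$ be the diffeomorphism that fixes $y$ and increases $\theta$ by $a$. Define

$$f\big((x,y),a\big):=\phi_a\big(x,\ y+\beta(x)a^3\big).$$

A nonzero action changes $x$, and it does so by at most $|a|$. For $|x|\ge2$, the step is $(x,y)\mapsto(x+a,\,y+\beta(x)a^3)$.

Let $Q_\pm:=\{\pm x\ge L+1\}$. For $|x|\ge L+2$ and $|t|\le1$, the chain $(t,-t/2,-t/2)$ restores $x$ and adds $3t^3/4$ to $y$. Hence any two states of $Q_+$ are joined by a trajectory inside $Q_+$, and likewise for $Q_-$. Repeating the action $\pm1$ takes any state into $Q_\pm$, because $y$ stays fixed while the strip $|x|\le L$ is crossed. For the same reason, iterating the inverse of the diffeomorphism $f(\cdot,-1)$ takes any state into $Q_+$. So $f$ is reachable.

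The function $g_-:=\theta$ satisfies equation 1 with $B=1$ for all steps starting in $\{x\le L\}$. The function $g_+:=\theta-e^y$ does so for all steps starting in $\{x\ge-L\}$. A relation of length at most $L$ stays in one of these two half-planes, so its defect is zero.

Suppose that a chart $g$ exists, scaled to have gain $1$. Then $g-g_\pm$ is constant on $Q_\pm$, and repeating the action $\pm1$ shows that it is constant on the line $x=0$. This contradicts $g_--g_+=e^y$.

**Example 2** (Simple connectivity is needed)**.** Let $\mathcal P=\mathbb R^2\setminus\{0\}$, $\mathcal A=[-1,1]^2$ and $f(s,a):=e^{a_1}\operatorname{Rot}(a_2/L)\,s$, a slowed version of the log-polar example of Schmähling et al. (2026). This dynamics is fully actuated, and its defects are exactly the vectors $(0,2\pi Lk)$ with $k\in\mathbb Z$. All relations of length at most $L$ have defect zero, but no full system exists.

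**Example 3** (Growth of the stability constant)**.** Let $f(s,a)=s+a$ on $\mathbb R^2$ with $\mathcal A=[-1,1]^2$, so that $n=1$. Let $G=\mathbb R$ and $c(s,a):=\det(s,a)$. Then

$$c(s,a)+c(s+a,a')-c(s,a+a')=\det(a,a'),$$

so $\delta_1(c)\le2$. For a positive integer $R$, the values of $c$ along the $4R$ counterclockwise unit steps around $K=[0,R]^2$ sum to $2R^2$, while the increments of any $g$ sum to zero. Some step thus has error at least $R/2$, which gives $C_K\ge R/4$.

## B MATHEMATICAL DETAILS FOR SECTION 4

Throughout this section, $f$ is analytic and reachable, and hence locally accessible by Proposition 1. For any matrix $B$ with $d$ columns, the rank–nullity theorem gives

$$\operatorname{rank}D_u\big(f(s,u),B\Sigma u\big)=\operatorname{rank}D_uf(s,u)+\dim B\,H(s,u).\tag{6}$$

We find the graph of a chart as an invariant manifold of the lifted dynamics

$$\hat f_B\big((s,z),a\big):=\big(f(s,a),\ z+Ba\big).$$

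Constructing a map through its graph is a classical device in equivalence problems, see Sussmann (1974).

**Lemma 4** (Infinitesimal criterion)**.** *For a matrix $B$ of full row rank, the following are equivalent:*

1. *$B$ is a gain.*
2. *$B\,H(s,u)=0$ for all states $s$ and chains $u$.*
3. *The rank in equation 6 is at most $m$ for all states $s$ and chains $u$.*

*Proof.* A chart $g$ is smooth by Theorem 1. Differentiating $g(f(s,u))=g(s)+B\Sigma u$ in $u$ gives $Dg\cdot D_uf=B\Sigma$, first in the interior and then on the boundary by continuity. This yields the second condition, which implies the third by equation 6.

Assume the third condition and let $x\in\mathcal P$. Lemma 2(b) with $q=0$ gives a state $s$ and an interior chain $u^0$ with $f(s,u^0)=x$ and $\operatorname{rank}D_uf(s,u^0)=m$. Apply Lemma 1 to $\hat f_B$ and $F(u):=(f(s,u),B\Sigma u)$. It produces an $m$-dimensional manifold that is invariant at $F(u^0)$. The tangent space there is the image of $DF(u^0)$, which projects onto $\mathbb R^m$. Locally, the manifold is therefore the graph of a function $g_x$, and invariance means that

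$$g_x(f(y,a))=g_x(y)+Ba$$

for all $y$ in an open neighbourhood $U_x$ of $x$ and all sufficiently small $a$. After shrinking $U_x$, the function $g_x$ is analytic there, since it equals $B\Sigma u(y)$ for an analytic local right inverse $u(y)$ of $f(s,\cdot)$.

On $U_x\cap U_{x'}$, the difference $g_x-g_{x'}$ is unchanged by small steps. If one of its components had nonzero derivative at a point, the level set through that point would be an invariant hypersurface. Hence $Dg_x=Dg_{x'}$ on overlaps. These derivatives define a closed $\mathbb R^\ell$-valued $1$-form on the simply connected set $\mathcal P$, which has a primitive $g$. Locally $g$ differs from $g_x$ by a constant, so it is analytic and satisfies equation 1 near $\mathcal P\times\{0\}$. The identity theorem extends equation 1 to $\mathcal P\times\mathcal A^\circ$, and continuity extends it to $\mathcal P\times\mathcal A$. □

*Proof of Theorem 4.* For the first part, varying one piece of a concatenated chain at a time gives

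$$H\big(s,(u,v)\big)\supseteq H(s,u)+H\big(f(s,u),v\big).\tag{7}$$

Choose $H_*=H(s_*,u_*)$ of maximal dimension. Given any $(s,u)$, concatenate $u_*$, a chain from $f(s_*,u_*)$ to $s$, and $u$. Equation 7 and maximality give $H(s,u)\subseteq H_*$. By Lemma 4, the gains are the matrices of full row rank that annihilate $H_*$. It remains to show that $H(s_0,u)=H_*$ for almost every $u\in\mathcal A^{m+1}$.

Let $\rho_k$ be the maximal rank of $F_k(u):=(f(s_0,u),\Sigma u)$ on $\mathcal A^k$. By lower semicontinuity, it is attained at an interior point. The sequence is nondecreasing, starts at $\rho_1=d$, and is bounded by $\rho:=m+\dim H_*$ because of equation 6. It eventually reaches $\rho$: steer from $s_0$ to $s_*$, apply $u_*$, append a chain of rank $m$ from Lemma 2(a), and use equations 6 and 7.

Suppose that $\rho_{k+1}=\rho_k$, and let $u^0$ be an interior point where $F_k$ has rank $\rho_k$. Lemma 1, applied to $\hat f_I$, gives an invariant manifold of dimension $\rho_k$. For every $j\ge k$, the map $F_j$ sends a neighbourhood of $(u^0,0,\dots,0)$ into this manifold. Analyticity of the minors then gives $\rho_j\le\rho_k$, so $\rho_k=\rho$.

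The sequence therefore increases strictly until it reaches $\rho$. Since $\rho\le m+d$, we obtain $\rho_{m+1}=\rho$. Outside the zero set of a nonzero analytic minor, which is a null set, $F_{m+1}$ has rank $\rho$. There, equation 6 gives $\dim H(s_0,u)\ge\dim H_*$, and so $H(s_0,u)=H_*$.

For the second part, necessity follows from equation 1. For sufficiency, put $n:=m-q+1$. As in the proof of Theorem 1, the map $f(s_0,\cdot)$ is injective near $0$ on a $q$-dimensional subspace. By Lemma 2(a), it has a smooth right inverse $y\mapsto u(y)\in(\varepsilon\mathcal A^\circ)^n$ near some state $y_0$. Put $g_0(y):=B\Sigma u(y)$.

For $(y,a)$ near $(y_0,0)$, the chains $(u(y),a)$ and $u(f(y,a))$ form one of the tested relations, so $g_0(f(y,a))=g_0(y)+Ba$. For each $k$, it follows that $B\Sigma v=g_0(f(s,v))-g_0(s)$ for all $(s,v)\in\mathcal P\times\mathcal A^k$ near $(y_0,0)$. The rank in equation 6 is thus at most $m$ on a nonempty open subset of $\mathcal P\times\mathcal A^k$, and by analyticity on all of it. By Lemma 4, $B$ is a gain. □
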